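# Dominating all pairs of data-dependent dual feasible functions, up to one bin, in polynomial time: new lower bounds for two-dimensional bin packing with fixed orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-dimensional bin packing problem (2BP), $n$ rectangles with integer sizes must be packed without rotation into as few $W\times H$ bins as possible. A standard lower bound is the total area of the items after one dual feasible function (DFF), or data-dependent dual feasible function (DDFF), has been applied to the widths and another to the heights. Carlier, Clautiaux and Moukrim optimize over three families of such functions. The best of all pairs is given by a bilinear program of Caprara and Monaci.

We give a valid lower bound, computable in time polynomial in $n$, $\log W$ and $\log H$, which is never more than one bin below the bound of the best pair. Unless P = NP, this loss cannot be avoided. In time polynomial in $n$, $W$ and $H$, we obtain a second bound. It dominates, without loss, the Carlier–Clautiaux–Moukrim bound and every pair in which at least one function is a DFF. On a family of instances, both bounds exceed the best pair by a factor tending to $9/8$. Neither bound selects a pair: we prove that, for every fixed $\varepsilon>0$, the value of the best pair is strongly NP-hard to approximate within an additive error of $n^{1-\varepsilon}$.

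## 1. Introduction

An instance of the two-dimensional bin packing problem (2BP) has a set $I=\{1,\dots,n\}$ of rectangular items and an unlimited supply of bins of width $W$ and height $H$. Item $i$ has width $w_i\le W$ and height $h_i\le H$. All sizes are positive integers, the items are listed one by one, and rotation is forbidden. We write $OPT$ for the least number of bins in which the items can be packed. An algorithm is *polynomial* if its running time is polynomial in $n,\log W,\log H$, and *pseudo-polynomial* if it is polynomial in $n,W,H$.

Many lower bounds for 2BP follow the scheme of Fekete and Schepers [1]: rescale the widths, rescale the heights, and add up the new areas. Carlier, Clautiaux and Moukrim [2] applied this scheme to three families of functions, one of them data-dependent. Their main result is a dominance theorem, comparing the resulting bound $L^{2D}_{CCM}$ with the bounds of Boschetti and Mingozzi [3]. In a later comparison of fast bounds [4], theirs was the tightest on all 500 benchmark instances; see also the survey [5].

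The limit of the scheme is the value $\beta_{CS}$ of the best pair of rescalings, data-dependent or not. Caprara and Monaci [6] compute it by bilinear programming, with no polynomial guarantee on the running time.

In this paper the dominance theorem is extended from particular families to all pairs. Our main result (Theorem 4.3) is a polynomial algorithm that returns an integer $L_P$ with
$$\lceil\beta_{CS}\rceil-1\;\le\;L_P\;\le\;OPT .$$
The term $-1$ cannot be removed unless P = NP (Proposition 5.1). To our knowledge, no polynomial or pseudo-polynomial bound was known to lose only a constant number of bins with respect to $\beta_{CS}$.

We also give a pseudo-polynomial bound $L_{LP}$. It dominates $L^{2D}_{CCM}$ and every pair in which at least one function is a DFF (Corollary 4.1). Both new bounds can exceed $\beta_{CS}$ by a factor arbitrarily close to $9/8$ (Proposition 4.1).

These guarantees cannot be reached by designing better families of functions. Unless P = NP, every pseudo-polynomial rule for choosing a pair misses the best pair by more than $n^{1-\varepsilon}$ on some instances (Theorem 5.1). We avoid this obstacle by computing a number that lies between two intractable ones, much as the Lovász number lies between the clique number and the chromatic number [7].

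Section 2 recalls the earlier bounds. Section 3 defines the new bounds and shows how to compute them. The dominance relations are proved in Section 4, and the hardness results in Section 5.

## 2. Literature review

For $v\in\mathbb R^n$ and $S\subseteq I$, we write $v(S)=\sum_{i\in S}v_i$. The incidence vector of $S$ is $\chi^S$.

### 2.1. Dual feasible functions and conservative scales

All functions are normalized so that the bin has size 1 after rescaling.

**Definition 2.1.** A function $\varphi:\{1,\dots,C\}\to[0,1]$ is a *DFF* for the capacity $C$ if $\sum_k\varphi(x_k)\le1$ for every finite list $(x_k)$ with $\sum_kx_k\le C$. The list may contain repetitions.

A *DDFF* [2] is required to satisfy this inequality only for lists formed by the sizes of distinct items of the instance. The conservative scales of [1] are slightly more general, since two items of equal size may receive different values.

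**Definition 2.2.** A vector $f\in\mathbb R^n_+$ is a *width scale* if $f(S)\le1$ whenever $w(S)\le W$. A vector $g\in\mathbb R^n_+$ is a *height scale* if $g(S)\le1$ whenever $h(S)\le H$.

The entries of a scale are at most 1. Applying a DFF or a DDFF to the item sizes produces a scale. A scale for a subset of the items, extended by zeros, is a scale for the whole instance.

**Theorem 2.1** (Fekete and Schepers [1]). *For every width scale $f$ and every height scale $g$, we have $f\cdot g=\sum_if_ig_i\le OPT$.*

Let $\beta_{CS}$ be the maximum of $f\cdot g$ over all pairs of scales, and $\beta_{DFF}$ the maximum over the pairs produced by two DFF. Then $\beta_{DFF}\le\beta_{CS}\le OPT$.

### 2.2. Lower bound $L^{2D}_{CCM}$ (Carlier, Clautiaux and Moukrim [2])

Three families $\varphi_0^k,\varphi_1^k,\varphi_2^k$, with $1\le k\le C/2$, are used in [2], where they are called $f_0^k,f_1^k,f_2^k$. About $\varphi_0^k$ and $\varphi_2^k$ we need only the fact that they are DFF.

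To define $\varphi_1^k$, let $J$ be the set of items with size in $[k,C/2]$, assumed nonempty. Let $M(x)$ be the largest number of items of $J$ with total size at most $x$. An item of size $x>C/2$ receives $1-M(C-x)/M(C)$, an item of $J$ receives $1/M(C)$, and any other item receives 0. This is a DDFF [2, Theorem 4.2]. The resulting scale depends on $k$ only through $J$, so it suffices to take $k$ among the item sizes.

The bound is $L^{2D}_{CCM}=\max\{L^{2D}_{1,CCM},L^{2D}_{2,CCM}\}$, with the following two components.

- $L^{2D}_{1,CCM}$ is the largest value of $\lceil f\cdot g\rceil$ when $f$ and $g$ come from the three families.
- $L^{2D}_{2,CCM}$ is a valid bound built on a scheme of [3]. For each $1\le p\le H/2$ and $1\le q\le W/2$, it gives special treatment to the items with $h_i>H-p$ or $w_i>W-q$. When there is no such item, it reduces to a lower bound for the one-dimensional instance with capacity $WH$ and sizes $w_ih_i$.

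Both components can be evaluated in pseudo-polynomial time by enumerating their parameters.

### 2.3. Later bounds and related techniques

The bilinear program defining $\beta_{CS}$ is studied in [6], and the relations between DFF and conservative scales in [8]. The two-dimensional configuration linear program has value at least $\beta_{CS}$ and admits an asymptotic approximation scheme [9]. That scheme has a fixed relative error, so the loss it allows grows with the number of bins. We do not claim to improve the worst-case ratio to $OPT$ known for that program [10].

Our relaxation has the same ingredients as the contiguous relaxation of Martello, Monaci and Vigo [11], the one-dimensional relaxations compared by Belov et al. [12], and the time-indexed scheduling model with feasible sets of Mingozzi et al. [13]. Our contribution is the comparison with all pairs of scales, together with a polynomial algorithm.

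The algorithm uses the multiplicative weights method [14,15]. Maintaining the weights implicitly is a known technique for geometric linear programs; see, for example, [16]. The proof of Theorem 4.1 uses the classical link between DFF and superadditive functions [17].

## 3. New lower bounds

### 3.1. A relaxation with fractional vertical positions

For $x\in\mathbb R^n_+$, define
$$\|x\|=\max\{f\cdot x: f\text{ a width scale}\}=\min\Big\{\sum_S\xi_S:\ \xi\ge0,\ \sum_S\xi_S\chi^S\ge x\Big\},\tag{1}$$
where $S$ ranges over the sets with $w(S)\le W$. The equality is linear programming duality. The function $\|\cdot\|$ is monotone, positively homogeneous and subadditive. Moreover, $\|\chi^S\|\le1$ if $w(S)\le W$, and $\|\chi^I\|\le n$.

For each item $j$ with $h_j\le H/2$, let
$$\Gamma_j=\{j\}\cup\{i:h_i>H-h_j\}.$$
Any two items of $\Gamma_j$ have total height greater than $H$, so $\chi^{\Gamma_j}$ is a height scale. Let $\mathcal G$ consist of these scales and of the height scales produced by the functions $\varphi_1^k$. The set $\mathcal G$ has at most $2n$ members and is computable in polynomial time. All their entries are fractions with denominator at most $n$.

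The set of *rows* is $R=\{0,\dots,H-1\}\cup\mathcal G$. Rows $0,\dots,H-1$ are the *physical rows*, that is, the horizontal strips of unit height in a bin. For an item $i$ and a position $y\in\{0,\dots,H-h_i\}$, put
$$c_{ri}(y)=\begin{cases}1&\text{if $r$ is physical and } y\le r<y+h_i,\\ g_i&\text{if } r=g\in\mathcal G,\\ 0&\text{otherwise.}\end{cases}$$

A *fractional placement* is a family $z_{iy}\ge0$ with $\sum_yz_{iy}=1$ for every $i$. Its *load* on row $r$ is the vector $u_r(z)\in\mathbb R^n_+$ with entries $u_{ri}(z)=\sum_yc_{ri}(y)z_{iy}$.

**Definition 3.1.** $\Lambda=\min_z\max_{r\in R}\|u_r(z)\|$, where $z$ ranges over the fractional placements.

The load on a row $g\in\mathcal G$ is $g$ itself. Hence
$$f\cdot g\le\Lambda\quad\text{for every width scale $f$ and every } g\in\mathcal G.\tag{2}$$

**Proposition 3.1.** *We have $0<\Lambda\le OPT$, and $\Lambda$ can be computed exactly in pseudo-polynomial time.*

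**Proof.** Every fractional placement has a nonzero load on some row, so $\Lambda>0$.

Take an optimal packing. Rounding all vertical coordinates down keeps it feasible, because the heights are integers. Let $z$ record these coordinates. The items that meet a given physical row of a given bin have total width at most $W$. Summing over the bins gives $\|u_r(z)\|\le OPT$ for each physical row. For $g\in\mathcal G$, Theorem 2.1 gives $\|g\|\le OPT$.

For the computation, consider the usual knapsack network with nodes $(i,s)$, $0\le i\le n$, $0\le s\le W$. Node $(i-1,s)$ has an arc to $(i,s)$ and, if $s+w_i\le W$, an arc labelled $i$ to $(i,s+w_i)$. Paths from $(0,0)$ to the last layer correspond to the sets $S$ with $w(S)\le W$.

By (1) and flow decomposition, $\|x\|\le m$ holds if and only if there is a flow of value $m$ from $(0,0)$ to the last layer that carries a total of at least $x_i$ on the arcs labelled $i$, for every $i$. With one flow per row, $\Lambda$ is the value of a linear program with $O(nW(H+n))$ variables and constraints. □

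Let $\Lambda'$ be the value of $\Lambda$ after widths and heights have been exchanged. Our pseudo-polynomial bound is
$$L_{LP}=\max\{\lceil\Lambda\rceil,\ \lceil\Lambda'\rceil,\ L^{2D}_{2,CCM}\}.$$
It replaces the first component of $L^{2D}_{CCM}$ and keeps the second.

### 3.2. A polynomial algorithm

When the sizes are written in binary, there are exponentially many rows and exponentially many positions. We handle both by keeping weights that are constant on long runs of rows.

**Theorem 3.1.** *For every positive integer $K$, an integer $L(K)$ with*
$$\Lambda-1/K\le L(K)\le\lceil\Lambda\rceil$$
*can be computed deterministically in time polynomial in $n$, $\log W$, $\log H$ and $K$.*

**Proof.** We describe a test for an integer $m\in\{1,\dots,n\}$. Put
$$\eta=\frac1{8nK},\qquad\mu=\frac m{1-\eta},\qquad N=n|R|,\qquad\tau=n\eta^{-2}\lceil\log_2(2N)\rceil .$$
Each row $r$ has a weight vector $p_r=(p_{ri})_{i\in I}$, with all entries initially equal to 1. The test performs $\tau$ rounds of the following steps.

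1. For each item $i$, choose a position $y_i$ minimizing $\sum_rp_{ri}c_{ri}(y)$. Let $A$ be the sum of these $n$ minima.
2. For each row $r$, choose a set $S_r$ with $w(S_r)\le W$ and $p_r(S_r)\ge(1-\eta)\pi_r$, where $\pi_r=\max\{p_r(S):w(S)\le W\}$.
3. If $A>\mu\sum_rp_r(S_r)$, reject $m$ and stop.
4. Multiply each $p_{ri}$ by $\big(1+\eta c_{ri}(y_i)/\mu\big)\big(1-\eta\chi_i^{S_r}\big)$.

If no round rejects $m$, then $m$ is accepted.

*Rejection implies $\Lambda>m$.* The weights stay positive, and $p_r/\pi_r$ is a width scale. For an optimal fractional placement $z$, we therefore have
$$A\le\sum_rp_r\cdot u_r(z)\le\Lambda\sum_r\pi_r\le\frac{\Lambda}{1-\eta}\sum_rp_r(S_r).$$
So Step 3 cannot reject when $\Lambda\le m$.

*Acceptance implies $\Lambda\le m+1/K$.* Since $(1+a)(1-b)\le1+a-b$ for $a,b\ge0$, Step 4 changes the sum of all weights by at most
$$\frac\eta\mu\Big(A-\mu\sum_rp_r(S_r)\Big)\le0 .$$
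Every final weight is thus at most $N$.

Let $z_{iy}$ be the fraction of rounds in which $y_i=y$, and let $v_r$ be the average of $\chi^{S_r}$ over the rounds. We have $\ln(1+x)\ge(1-\eta)x$ for $0\le x\le\eta$, and $\ln(1-\eta)\ge-\eta/(1-\eta)$. Taking the logarithm of the final weight $p_{ri}$ gives
$$\tau\eta\Big(\frac{1-\eta}{\mu}\,u_{ri}(z)-\frac{v_{ri}}{1-\eta}\Big)\le\ln N .$$
By the choice of $\tau$,
$$u_r(z)\le\frac{\mu}{(1-\eta)^2}\,v_r+\frac{\mu\eta}{(1-\eta)n}\,\chi^I .$$
As $\|v_r\|\le1$, $\|\chi^I\|\le n$ and $\eta\le1/8$, it follows that
$$\Lambda\le\frac{\mu(1+\eta)}{(1-\eta)^2}\le\frac m{(1-\eta)^4}\le m(1+8\eta)\le m+\frac1K .$$

Let $L(K)$ be the smallest accepted integer. The integer $\lceil\Lambda\rceil$ belongs to $\{1,\dots,n\}$ and is accepted. So $L(K)$ exists and satisfies both inequalities.

*Running time.* Call *breakpoints* the numbers $0$ and $H$ and all the values $y_i$, $y_i+h_i$ chosen in earlier rounds. They cut the physical rows into at most $2n\tau+1$ blocks. We choose the same set $S_r$ for all rows of a block. By induction on the rounds, all rows of a block then have the same weight vector, which we store once.

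Step 2 requires one call to a fully polynomial knapsack approximation scheme [18] for each block and each member of $\mathcal G$. Sums over rows are computed from the lengths of the blocks.

In Step 1, the rows of $\mathcal G$ contribute a term independent of $y$. The physical rows contribute the integral over $[y,y+h_i]$ of a step function whose steps are at breakpoints. As a function of a real variable $y\in[0,H-h_i]$, this integral is continuous and piecewise linear. It attains its minimum at a point where $y$ or $y+h_i$ is a breakpoint. There are $O(n\tau)$ such points, all integers, and we try each of them.

Finally, every weight is a product of at most $2\tau$ rational numbers of $O(\log(2nK))$ bits, and $\tau=O(n^3K^2\log(2nH))$. Exact arithmetic therefore takes polynomial time. □

Our polynomial bound is $L_P=L(2n^2)$. It is valid, since $L_P\le\lceil\Lambda\rceil\le OPT$.

## 4. Dominance relations

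### 4.1. Pairs containing a DFF, and the bound $L^{2D}_{CCM}$

**Theorem 4.1.** *For every width scale $f$ and every DFF $\psi$ for the capacity $H$, we have $\sum_if_i\psi(h_i)\le\Lambda$.*

**Proof.** For $y\in\{0,\dots,H\}$, let $\Psi(y)$ be the maximum of $\sum_k\psi(x_k)$ over the lists of positive integers with sum at most $y$. The function $\Psi$ is nondecreasing, $\Psi(0)=0$ and $\Psi(H)\le1$. Appending $h_i$ to a list shows that $\Psi(y+h_i)-\Psi(y)\ge\psi(h_i)$. For an optimal fractional placement $z$,
$$\sum_if_i\psi(h_i)\le\sum_{i,y}f_iz_{iy}\big(\Psi(y+h_i)-\Psi(y)\big)=\sum_{r=0}^{H-1}\big(\Psi(r+1)-\Psi(r)\big)\,f\cdot u_r(z)\le\Lambda .\qquad\square$$

**Corollary 4.1.** *The bound $L_{LP}$ dominates $L^{2D}_{CCM}$. It also dominates $\lceil f\cdot g\rceil$ for every pair of scales of which at least one is produced by a DFF.*

**Proof.** The second statement follows from Theorem 4.1, applied in both orientations. Each height scale used in $L^{2D}_{1,CCM}$ is produced by a DFF or belongs to $\mathcal G$. Theorem 4.1 and (2) give $\lceil\Lambda\rceil\ge L^{2D}_{1,CCM}$, and the first statement follows. □

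### 4.2. Arbitrary pairs

The proof of Theorem 4.1 fails for a data-dependent function, because the item appended to a list may already be in it. The next lemma avoids such repetitions by using some spare capacity.

**Lemma 4.1.** *Let $f$ be a width scale, $g$ a height scale, and $\theta=\max\{g(S):h(S)\le H/2\}$. Then*
$$f\cdot g\le\Lambda+\frac{1+\theta}2 .$$

**Proof.** An optimal fractional placement $z$ satisfies
$$\sum_{(i,y):\ y\le r<y+h_i}f_iz_{iy}\le\Lambda\qquad(r=0,\dots,H-1).\tag{3}$$
Turning the bin upside down preserves (3). Averaging $z$ with its mirror image, we may assume that $z_{iy}=z_{i,H-h_i-y}$. The positions of item $i$ with $y+h_i\le H/2$ are disjoint from their mirror images, so
$$\sum_{y:\ y+h_i\le H/2}z_{iy}\le\frac12 .\tag{4}$$

Let $\Omega=[0,\Lambda+1)$ and $\Omega_0=[0,\Lambda+\frac12)$. We process the pairs $(i,y)$ by nondecreasing $y$. To each pair we assign a finite union of intervals $X_{iy}\subseteq\Omega$ of total length $f_iz_{iy}$. If $y\le H/2$, we require $X_{iy}\subseteq\Omega_0$. We also require $X_{iy}$ to avoid every earlier set $X_{jy'}$ such that

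- (a) $y'+h_j>y$, or
- (b) $j=i$ and $y'+h_i\le y$.

This is always possible. The pairs of type (a) cover row $y$, as does $(i,y)$. By (3), their sets have total length at most $\Lambda-f_iz_{iy}$. The sets of type (b) have total length at most $f_i\le1$, and at most $\frac12$ when $y\le H/2$, by (4). In either case a length of at least $f_iz_{iy}$ remains available.

Fix $\omega\in\Omega$ and consider the pairs $(i,y)$ with $\omega\in X_{iy}$. By (a), their intervals $[y,y+h_i)$ are disjoint. By (a) and (b), their items are distinct. These items form a set $S(\omega)$ with $h(S(\omega))\le H$, so $g(S(\omega))\le1$. If $\omega\notin\Omega_0$, all the intervals lie above $H/2$, so $g(S(\omega))\le\theta$.

Item $i$ belongs to $S(\omega)$ for a set of points $\omega$ of total length $\sum_yf_iz_{iy}=f_i$. Hence
$$f\cdot g=\int_\Omega g(S(\omega))\,d\omega\le\Lambda+\frac12+\frac\theta2 .\qquad\square$$

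The lemma gives $\beta_{CS}\le\Lambda+1$. Together with the error in Theorem 3.1, this could still cost two bins after rounding. The rows $\chi^{\Gamma_j}$ provide a margin that absorbs the error.

**Theorem 4.2.** $\beta_{CS}\le\Lambda+1-\dfrac1{2n^2}$.

**Proof.** Let $f$, $g$ and $\theta$ be as in Lemma 4.1. If $\theta\le1-1/n^2$, the lemma gives the required bound on $f\cdot g$.

Suppose that $\theta>1-1/n^2$. Let $S$ satisfy $h(S)\le H/2$ and $g(S)=\theta$; it is nonempty. Let $T=\{i:h_i>H/2\}$, which is disjoint from $S$, and let $U=I\setminus(S\cup T)$. Choose $j\in S$ maximizing $f_jg_j$. We bound the contribution of each of the three sets.

1. For $i\in U$, the set $S\cup\{i\}$ has height at most $H$, so $g_i\le1-\theta<1/n^2$. Therefore
$$\sum_{i\in U}f_ig_i\le\frac{n-1}{n^2}.$$

2. We have $\sum_{i\in S}f_ig_i\le g(S)\le1$, and the term $f_jg_j$ is at least a fraction $1/n$ of this sum. Therefore
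$$\sum_{i\in S}f_ig_i\le f_jg_j+1-\frac1n .$$

3. The indicator function of $x>H/2$ is a DFF, so $f(T)\le\Lambda$ by Theorem 4.1. Let $T'=\Gamma_j\setminus\{j\}\subseteq T$. By (2), $f(T')\le\Lambda-f_j$. An item $i\in T\setminus T'$ has $h_i+h_j\le H$, and so $g_i\le1-g_j$. Therefore
$$\sum_{i\in T}f_ig_i\le(1-g_j)f(T)+g_jf(T')\le\Lambda-f_jg_j .$$

Adding the three inequalities gives $f\cdot g\le\Lambda+1-1/n^2$. □

We can now prove the main result.

**Theorem 4.3.** *The bound $L_P$ is computable in time polynomial in $n$, $\log W$ and $\log H$, and*
$$\lceil\beta_{CS}\rceil-1\le L_P\le OPT .$$
*In particular, no pair of DFF or DDFF, applied to the instance or to a subset of its items, gives a bound larger than $L_P+1$.*

**Proof.** Validity and running time were established in Section 3.2. Theorem 3.1 with $K=2n^2$ and Theorem 4.2 give
$$L_P\ge\Lambda-\frac1{2n^2}\ge\beta_{CS}-1 ,$$
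and $L_P$ is an integer. □

### 4.3. Instances on which every pair is beaten

The following crude estimate is sufficient for instances with few distinct sizes.

**Lemma 4.2.** $\beta_{CS}\le\beta_{DFF}+W^2+H^2$.

**Proof.** Let $f,g$ be a pair of scales. For each width $x$, mark the $W$ items of width $x$ with the largest values $f_i$, or all of them if there are fewer. Let $\varphi(x)$ be the largest $f_i$ among the unmarked items of width $x$, or 0 if there is none.

A list with sum at most $W$ has at most $W$ terms. Its terms $x$ with $\varphi(x)>0$ can thus be replaced by distinct marked items of the same widths, each with $f_i\ge\varphi(x)$. It follows that $\varphi$ is a DFF.

Construct a DFF $\psi$ from $g$ in the same way. An item marked in neither construction has $f_ig_i\le\varphi(w_i)\psi(h_i)$. There are at most $W^2+H^2$ other items, and each contributes at most 1. □

**Proposition 4.1.** *For every positive integer $t$, there is an instance with*
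$$L_P=L_{LP}=OPT=9t,\qquad L^{2D}_{CCM}\le8t,\qquad\beta_{CS}\le8t+34 .$$

**Proof.** Take $W=5$ and $H=3$, with $12t$ *squares* of size $2\times2$ and $24t$ *bars* of width 3 and height 1.

One square and three bars fit in a bin. So do two squares and two bars, with the squares at $(0,0),(3,1)$ and the bars at $(2,0),(0,2)$. Using $6t$ bins of the first kind and $3t$ of the second gives $OPT\le9t$.

Let $f'$ be the width scale equal to 1 on bars and 0 on squares. Let $f''$ be the width scale equal to $\frac12$ on every item. A square always covers row 1, and a bar covers exactly one row. For an optimal fractional placement $z$,
$$36t=f'\cdot u_0(z)+2f''\cdot u_1(z)+f'\cdot u_2(z)\le4\Lambda .$$
Hence $\Lambda=OPT=9t$, and $L_P=L_{LP}=9t$.

Now let $\varphi$ and $\psi$ be DFF or DDFF for the widths and the heights. Every size occurs at least 12 times, so
$$a=\varphi(2)\le\tfrac12,\qquad\varphi(3)\le1-a,\qquad d=\psi(1)\le\tfrac13,\qquad\psi(2)\le1-d .$$
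The value of the pair is at most $12t\big(a(1-d)+2(1-a)d\big)$. This expression is affine in each variable, and it is at most $8t$ at the four corners of $[0,\frac12]\times[0,\frac13]$. Thus $\beta_{DFF}\le8t$ and $L^{2D}_{1,CCM}\le8t$. Lemma 4.2 gives $\beta_{CS}\le8t+34$.

In $L^{2D}_{2,CCM}$ we have $p=1$ and $q\le2$, so no item receives special treatment. The one-dimensional instance has capacity 15. It fits into $4t$ bins of the form $4+4+4+3$ and $4t$ bins of the form $3+3+3+3+3$. Hence $L^{2D}_{2,CCM}\le8t$. □

## 5. Hardness results

### 5.1. The loss of one bin is necessary

**Proposition 5.1.** *Unless P = NP, no polynomial algorithm returns, for every instance, a number $L$ with $\lceil\beta_{CS}\rceil\le L\le OPT$.*

**Proof.** Consider an instance of the NP-complete problem Partition [19], given by positive integers $w_i<W$ with sum $2W$. Put $h_i=H=1$. If some subset has sum $W$, then $L\le OPT=2$. Otherwise $f_i=w_i/(W-1)$ is a width scale. Together with the height scale $g=\chi^I$, it gives $\beta_{CS}>2$, so $L\ge3$. □

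### 5.2. Choosing a good pair is hard

**Theorem 5.1.** *Fix $0<\varepsilon\le1$. Unless P = NP, no pseudo-polynomial algorithm returns, for every instance, a number in the interval*
$$\big[\beta_{DFF}-n^{1-\varepsilon},\ \beta_{CS}+n^{1-\varepsilon}\big].$$

**Proof.** We reduce from the unweighted maximum cut problem, which is NP-hard [19]. Let the graph have vertices $1,\dots,\nu$, a nonempty edge set $E$, and maximum cut size $\kappa$.

*Construction.* Put $q=2\nu$ and $W=H=C=8q(q+1)$. For a vertex $a$, let $s_a=C/2+2a-1$. The numbers $s_a$ and $C-s_a$ are odd and larger than $C/2-q$, which exceeds $C/3$. For each of the $2|E|$ ordered pairs $(a,b)$ of adjacent vertices, let
$$Q_{ab}=\{\,s_a,\ C-s_b,\ C/4+s_b-s_a\,\}.$$
The third element is even and at least $2q$, and the three elements add up to $5C/4$. With $\rho=18|E|$, the instance contains:

- for each such pair $(a,b)$, the nine items $s\times s'$ with $s,s'\in Q_{ab}$;
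- for each $k\in\{2q,2q+2\}$, exactly $\rho C/k$ items $k\times C$ and $\rho C/k$ items $C\times k$.

For a DFF $\varphi$, put $\varphi(Q)=\sum_{s\in Q}\varphi(s)$ and
$$\alpha=\sum_{k\in\{2q,\,2q+2\}}\big(1-C\varphi(k)/k\big).$$
Both terms are nonnegative, since $k$ divides $C$. Define $\alpha'$ in the same way from a DFF $\psi$. The value of the pair $(\varphi,\psi)$ is
$$\sum_{(a,b)}\varphi(Q_{ab})\psi(Q_{ab})+\rho(2-\alpha)\psi(C)+\rho(2-\alpha')\varphi(C).\tag{5}$$
We claim that
$$\beta_{DFF}=V:=4\rho+\frac{25|E|}8+\frac{8\kappa}{C^2}.\tag{6}$$

For $x\in[-1,1]^\nu$, write $F_{ab}(x)=\frac54+(x_a-x_b)/C$, which lies in $[0,2]$. The linear terms for $(a,b)$ and $(b,a)$ cancel, so
$$\sum_{(a,b)}F_{ab}(x)F_{ab}(x')=\frac{25|E|}8+\frac2{C^2}\sum_{\{a,b\}\in E}(x_a-x_b)(x'_a-x'_b).\tag{7}$$
The convex function $\sum_{\{a,b\}\in E}(x_a-x_b)^2$ attains its maximum over $[-1,1]^\nu$ at a vertex of the cube, and this maximum is $4\kappa$. By the Cauchy–Schwarz inequality, (7) is at most $V-4\rho$. Equality holds when $x=x'\in\{-1,1\}^\nu$ describes a maximum cut.

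*Lower bound in (6).* Let $x\in\{-1,1\}^\nu$ describe a maximum cut. Define
$$\varphi(s_a)=\frac{s_a+x_a}C,\qquad\varphi(C-s_a)=\frac{C-s_a-x_a}C,\qquad\varphi(s)=\frac sC\ \text{ for even } s\ge2q,$$
and $\varphi=0$ elsewhere.

To see that $\varphi$ is a DFF, take a list with sum at most $C$ and delete its terms of value 0. At most two of the remaining terms are odd.

- If none is odd, the value of the list is at most 1.
- If one is odd, the sum is at most $C-1$, and the value is again at most 1.
- If two are odd, they add up to more than $C-2q$, so there is no other term. Either their sum is at most $C-2$, or they are $s_a$ and $C-s_a$ for some $a$. In both cases the value is at most 1.

Taking $\psi=\varphi$, we have $\alpha=\alpha'=0$, $\varphi(C)=1$ and $\varphi(Q_{ab})=F_{ab}(x)$. Thus (5) equals $V$.

*Upper bound in (6).* Let $\varphi$ and $\psi$ be arbitrary DFF. For $s\le C/2+q$, let $s^+$ be the least even integer not smaller than $s$. The number $C-s^+$ is even and at least $2q(q-1)$. Every integer at least $q(q-1)$ is a nonnegative integer combination of $q$ and $q+1$, so $C-s^+$ is a sum of terms $k\in\{2q,2q+2\}$. Each of these has $\varphi(k)\ge(1-\alpha)k/C$. Therefore
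$$\varphi(s)\le1-(1-\alpha)\frac{C-s^+}C\le\frac{s^+}C+\alpha .\tag{8}$$

Let $x_a$ be the point of $[-1,1]$ closest to $C\varphi(s_a)-s_a$. Then
$$\varphi(s_a)\le\frac{s_a+x_a}C+\alpha,\qquad\varphi(C-s_a)\le\frac{C-s_a-x_a}C+\alpha .$$
The first inequality is (8) if $x_a=1$, and follows from the definition of $x_a$ otherwise. The second is (8) if $x_a=-1$. If $x_a>-1$, it follows from $\varphi(s_a)\ge(s_a+x_a)/C$ and $\varphi(s_a)+\varphi(C-s_a)\le1$.

Applying (8) to the even element of $Q_{ab}$ as well, we get $\varphi(Q_{ab})\le F_{ab}(x)+3\alpha$. Likewise there is a vector $x'\in[-1,1]^\nu$ with $\psi(Q_{ab})\le F_{ab}(x')+3\alpha'$ for all $(a,b)$. Since $\psi(Q_{ab})\le3$ and $0\le F_{ab}(x)\le2$,
$$\varphi(Q_{ab})\psi(Q_{ab})\le F_{ab}(x)F_{ab}(x')+9(\alpha+\alpha').$$
By (7), the first sum in (5) is at most $V-4\rho+\rho(\alpha+\alpha')$. The other two terms add up to at most $4\rho-\rho(\alpha+\alpha')$. This proves (6).

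*Amplification.* Let $n_0$ be the number of items constructed. Take $t=(n_0C^4)^{\lceil1/\varepsilon\rceil}$ copies of each of them. In the new instance, $n=tn_0$, $W$ and $H$ are polynomial in $\nu$. We have $\beta_{DFF}=tV$ and, by Lemma 4.2, $\beta_{CS}\le tV+2C^2$.

A number in the interval of the theorem differs from $tV$ by at most
$$(tn_0)^{1-\varepsilon}+2C^2\le\frac t{C^4}+\frac{2t}{C^2}<\frac{4t}{C^2}.$$
Consecutive values of $\kappa$ change $tV$ by $8t/C^2$. Such a number therefore determines $\kappa$. □

Consider any pseudo-polynomial procedure that chooses a pair of scales and returns $\lceil f\cdot g\rceil$, as $L^{2D}_{1,CCM}$ does. Its output is at most $\beta_{CS}+1$. Unless P = NP, Theorem 5.1 shows that the output falls below $\beta_{DFF}-n^{1-\varepsilon}$ on some instances. On those instances $L_{LP}$ is better by more than $n^{1-\varepsilon}$ bins.

## 6. Conclusion

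A single polynomial bound dominates, up to one bin, every bound obtained from a pair of DFF or DDFF, and this guarantee is best possible unless P = NP. In pseudo-polynomial time there is no loss for pairs containing a DFF, or for the bound of Carlier, Clautiaux and Moukrim.

These results are theoretical, and we report no experiments. The running time in Theorem 3.1 is a polynomial of high degree, so the linear program of Proposition 3.1 is the more natural candidate for implementation. We leave open whether some valid pseudo-polynomial bound dominates $\lceil\beta_{CS}\rceil$ without any loss.

## References

[1] Fekete SP, Schepers J. A general framework for bounds for higher-dimensional orthogonal packing problems. Mathematical Methods of Operations Research 2004;60:311–29.

[2] Carlier J, Clautiaux F, Moukrim A. New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation. Computers & Operations Research 2007;34:2223–50.

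[3] Boschetti MA, Mingozzi A. The two-dimensional finite bin packing problem. Part I: new lower bounds for the oriented case. 4OR 2003;1:27–42.

[4] Serairi M, Haouari M. A theoretical and experimental study of fast lower bounds for the two-dimensional bin packing problem. RAIRO Operations Research 2018;52:391–414.

[5] Iori M, de Lima VL, Martello S, Miyazawa FK, Monaci M. Exact solution techniques for two-dimensional cutting and packing. European Journal of Operational Research 2021;289:399–415.

[6] Caprara A, Monaci M. Bidimensional packing by bilinear programming. Mathematical Programming 2009;118:75–108. Preliminary version with Locatelli M, IPCO 2005.

[7] Grötschel M, Lovász L, Schrijver A. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1981;1:169–97.

[8] Belov G, Kartak V, Rohling H, Scheithauer G. Conservative scales in packing problems. OR Spectrum 2013;35:505–42.

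[9] Bansal N, Caprara A, Jansen K, Prädel L, Sviridenko M. A structural lemma in 2-dimensional packing, and its implications on approximability. In: Proceedings of ISAAC 2009. p. 77–86.

[10] Bansal N, Khan A. Improved approximation algorithm for two-dimensional bin packing. In: Proceedings of SODA 2014. p. 13–25.

[11] Martello S, Monaci M, Vigo D. An exact approach to the strip-packing problem. INFORMS Journal on Computing 2003;15:310–9.

[12] Belov G, Kartak V, Rohling H, Scheithauer G. One-dimensional relaxations and LP bounds for orthogonal packing. International Transactions in Operational Research 2009;16:745–66.

[13] Mingozzi A, Maniezzo V, Ricciardelli S, Bianco L. An exact algorithm for the resource-constrained project scheduling problem based on a new mathematical formulation. Management Science 1998;44:714–29.

[14] Plotkin SA, Shmoys DB, Tardos É. Fast approximation algorithms for fractional packing and covering problems. Mathematics of Operations Research 1995;20:257–301.

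[15] Arora S, Hazan E, Kale S. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 2012;8:121–64.

[16] Chekuri C, Har-Peled S, Quanrud K. Fast LP-based approximations for geometric packing and covering problems. In: Proceedings of SODA 2020.

[17] Clautiaux F, Alves C, Valério de Carvalho J. A survey of dual-feasible and superadditive functions. Annals of Operations Research 2010;179:317–42.

[18] Ibarra OH, Kim CE. Fast approximation algorithms for the knapsack and sum of subset problems. Journal of the ACM 1975;22:463–8.

[19] Garey MR, Johnson DS. Computers and intractability: a guide to the theory of NP-completeness. New York: Freeman; 1979.
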